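\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=2.5cm]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\GL}{\operatorname{GL}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\br}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\bfseries Symmetry groups of smooth compactly supported orthonormal scaling functions with applications to wavelet feasibility problems}
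\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For every integer dilation factor, we determine which finite groups of lattice symmetries can be imposed on compactly supported orthonormal scaling functions in the plane while keeping arbitrarily high finite smoothness. There are thirteen classes of such groups. With dilation two, exactly eleven are attained by complex-valued scaling functions, exactly nine by real-valued ones, and exactly two by cardinal ones. In every excluded case there is no solution of class $C^1$. With any dilation factor $n\geq 3$, all thirteen are attained by scaling functions that are both real-valued and cardinal. In every dimension $d\geq2$, the same holds for any finite group $\Gamma\subseteq\GL_d(\Z)$ once $n\geq4|\Gamma|$. All solutions come with compactly supported orthonormal wavelets. The proof approximates infinite filters by means of finite-range orthogonal operators that preserve the constraints exactly. It gives no bound on the size of the supports.
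\end{abstract}

\paragraph{Mathematics Subject Classification (MSC 2020):} 42C40 $\cdot$ 65T60 $\cdot$ 20H15 $\cdot$ 90C26

\section{Introduction}

A \emph{wavelet feasibility problem} asks for a finite filter bank that satisfies the conditions of multiresolution analysis together with a list of design criteria. Franklin, Hogan and Tam \cite{fht} used this formulation to compute nonseparable wavelets in the plane. Dao, Dizon, Hogan and Tam \cite{ddht} consider the further criteria of \emph{real-valuedness}, \emph{symmetry} and \emph{cardinality}, and show that on the line either of the first two can be merged with a unitarity constraint. They also point out that the criteria can conflict. On the line, a continuous compactly supported orthonormal dyadic scaling function cannot be real-valued and symmetric \cite[Theorem~8.1.4]{daubechies}, and it cannot be cardinal \cite{xia}. Numerical work therefore often settles for approximate versions of these properties \cite{dhl}. In the plane there are many more symmetries to ask for, and one would like to know which of the resulting problems have a solution.

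The closest earlier work is that of Han \cite{han}. He proved that a real-valued compactly supported orthonormal dyadic scaling function cannot be symmetric about a lattice point, and cannot be continuous if it is symmetric in each variable separately. The second statement settled a conjecture of Stanhill and Zeevi \cite{sz}. On the positive side, tensor products of complex Daubechies wavelets \cite{lawton93,lina} have the symmetry of the square and arbitrary smoothness. Arbitrarily smooth nonseparable wavelets, with no symmetry prescribed, appear in \cite{ayache,bw}. Cohen and Schlenker \cite{cs} obtained biorthogonal wavelets with threefold symmetry. Orthonormal filters with central or threefold symmetry were designed in \cite{jiang,lr,sz}, and symmetric or cardinal examples with larger dilation factors in \cite{bds,cl,js}. We know of no published orthonormal family of arbitrary smoothness in the plane that is real-valued, compactly supported and invariant under a nontrivial rotation.

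This paper settles the planar question for every scalar integer dilation. Table~\ref{tab} gives the answer, which is proved as Theorem~\ref{t:plane}. In particular, real dyadic scaling functions of arbitrary smoothness can have fourfold rotational symmetry, or the full symmetry of an equilateral triangle. Theorem~\ref{t:general} treats all dimensions $d\geq2$. It shows that every obstruction disappears for large dilation factors, and that Han's second obstruction needs the entire group of sign changes.

\begin{table}[h]
\centering
\begin{tabular}{@{}lcccc@{}}
\toprule
& \multicolumn{3}{c}{dilation $2$} & dilation $n\geq3$\\
\cmidrule(lr){2-4}\cmidrule(l){5-5}
class of the group & complex & real & cardinal & real and cardinal\\
\midrule
p1, cm & yes & yes & yes & yes\\
p2, pm, cmm, p4, p3, p3m1, p31m & yes & yes & no & yes\\
pmm, p4m & yes & no & no & yes\\
p6, p6m & no & no & no & yes\\
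\bottomrule
\end{tabular}
\caption{Compactly supported orthonormal scaling functions in the plane. ``Yes'' means that a $C^\ell$ solution exists for every $\ell$, and ``no'' that no $C^1$ solution exists. The cardinal column is the same for real and for complex values.}
\label{tab}
\end{table}

We first solve the constraints with a smooth filter of infinite length, in the spirit of Meyer \cite{meyer}, and then approximate it. Approximation by products of polynomial one-parameter groups is familiar from loop groups \cite[Section~3.5]{ps} and from Anders\'en--Lempert theory \cite{al}. Lawton \cite{lawton04} combined it with Hermite interpolation to approximate univariate filters. The difficulty here is that symmetry can destroy the supply of polynomial motions, as Daubechies' theorem shows. We recover enough of them from the way in which the stabilizers of lattice points fit together.

Section~\ref{s:prelim} fixes notation and gives a regularity criterion. Section~\ref{s:main} develops the approximation method and the smooth solutions. Section~\ref{s:app} contains the two main theorems.

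\section{Preliminaries}\label{s:prelim}

Throughout, $n\geq2$ is an integer, $N:=n^d$, $\Lambda:=n\Z^d$, $\T^d:=\R^d/\Z^d$ and $\Omega:=n^{-1}\Z^d/\Z^d$. Cosets of $\Lambda$ in $\Z^d$ are called \emph{classes}, and cosets of $\Omega$ in $\T^d$ are called \emph{fibres}. For a function $f$ on $\T^d$ we write $(\Sigma f)(\xi):=\sum_{\omega\in\Omega}f(\xi+\omega)$.

We let $\Gamma$ be a finite subgroup of $\GL_d(\Z)$, acting on frequencies by transposes. The frequency space carries an invariant Euclidean norm $|\cdot|$, taken to be the standard one if $\Gamma$ consists of signed permutations. The closed Voronoi cell of $\Z^d$ for this norm is denoted by $V$. No nonzero lattice point lies in the interior of $2V$.

\subsection{Scaling Functions and Design Criteria}

The \emph{filter} of a sequence $h$ on $\Z^d$ is $m_h(\xi):=N^{-1/2}\sum_kh(k)e^{-2\pi ik\cdot\xi}$.

\begin{definition}
A \emph{scaling function} is a compactly supported $\phi\in L^2(\R^d)$ with $\int\phi=1$ and orthonormal integer shifts such that $\phi=\sqrt N\sum_kh(k)\phi(n\cdot-k)$ for a finitely supported $h$. It is
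\begin{enumerate}[(a)]
\item \emph{cardinal} if it is continuous and $\phi(k)=\delta_0(k)$ for $k\in\Z^d$;
\item \emph{$\Gamma$-symmetric} if, for some $c\in\R^d$, $\phi(c+\gamma x)=\phi(c+x)$ for all $\gamma\in\Gamma$.
\end{enumerate}
We say that $\Gamma$ is \emph{attained} by scaling functions of a given kind if, for every $\ell\in\mathbb N$, there is a $\Gamma$-symmetric one of that kind in $C^\ell(\R^d)$.
\end{definition}

Being attained passes to subgroups and to conjugates in $\GL_d(\Z)$. The filter $m=m_h$ of a scaling function satisfies $m(0)=1$, $\Sigma|m|^2=1$ and $\hat\phi(\xi)=\prod_{j\geq1}m(n^{-j}\xi)$. For a cardinal scaling function, also $\Sigma m=1$.

The finite subgroups of $\GL_2(\Z)$ form thirteen conjugacy classes, for which we use the crystallographic names. The groups p1, p2, p3, p4 and p6 consist of rotations. The group pm is generated by $\diag(-1,1)$, and cm by the exchange of coordinates. Adjoining $-I$ gives pmm and cmm. The groups p4m and p6m are the full symmetry groups of the square and hexagonal lattices, and every finite subgroup is conjugate to a subgroup of one of them. Finally, p3m1 and p31m are the two dihedral subgroups of order six in p6m.

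\subsection{Masks and Equivariant Operators}

Fix $c\in\R^d$ with $c-\gamma c\in\Z^d$ for all $\gamma\in\Gamma$, and let $\Gamma$ act on $\Z^d$ by $k\mapsto c+\gamma(k-c)$. Let $G$ be the crystallographic group generated by these maps and the translations by $\Lambda$. The stabilizer $G_x$ of each point is finite.

A \emph{smooth mask} is a real, rapidly decreasing, $\Gamma$-invariant sequence on $\Z^d$. If $Y\subseteq\Z^d$ is $G$-invariant, then $M(Y)$ denotes the space of finitely supported masks that vanish outside $Y$. For two sequences, define
\[
\br fg(\eta):=\sum_{n\xi=\eta}\overline{m_f(\xi)}\,m_g(\xi)
=\sum_{l\in\Z^d}\Big(\sum_k\overline{f(k)}\,g(k+nl)\Big)e^{-2\pi il\cdot\eta},\qquad \eta\in\T^d.
\]
For smooth masks this belongs to the ring $R^\infty$ of smooth $\Gamma$-invariant functions with $\alpha(-\eta)=\overline{\alpha(\eta)}$. The ring acts on masks by $m_{\alpha f}(\xi)=\alpha(n\xi)m_f(\xi)$. Its subring $R$ of trigonometric polynomials preserves each $M(Y)$.

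A mask $u$ is a \emph{unit mask} if $\br uu=1$. Let $[x]$ be the indicator of the orbit $\Gamma x$. If $G_x\subseteq\Gamma$, then the points of $\Gamma x$ lie in distinct classes, so
\begin{equation}\label{e:ring}
G_x\subseteq\Gamma\quad\Longrightarrow\quad |\Gamma x|^{-1/2}[x]\ \text{ is a unit mask.}
\end{equation}

Taking Fourier series on each class (the \emph{polyphase transform}) turns sequences into $\mathbb C^N$-valued functions of $\eta$, with $\br fg=f^*g$. Operators that commute with $\Lambda$ become matrix functions of $\eta$. Traces, derivatives and $C^L$ norms refer to this picture. An operator has \emph{finite range} if its kernel vanishes at all pairs of lattice points that are sufficiently far apart.

For $x,y\in\Z^d$, let $E_{xy}$ be the operator whose kernel is the indicator of the $G$-orbit of $(x,y)$. Then $E_{xy}^*=E_{yx}$, and these operators span the real finite-range operators commuting with $G$. If $f$ and $g$ are finitely supported masks, then $fg^*\colon h\mapsto\br gh f$ is such an operator. We set
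\[
f\wedge g:=fg^*-gf^*.
\]
Note that $\tr(f\wedge g)=\br gf-\br fg$ and $(\alpha f)\wedge g=f\wedge(\bar\alpha g)$.

\subsection{A Regularity Criterion}

\begin{definition}
A \emph{gauge} is a continuous function $\rho$ on $\T^d$ that agrees with a norm near $0$ and is positive away from $0$. A smooth function $m_0$ on $\T^d$ is \emph{transient} if $m_0(0)=1$ and, for some gauge $\rho$,
\begin{equation}\label{e:transient}
\rho(\xi)<\rho(n\xi)\quad\text{for all }\xi\in\supp m_0\setminus\{0\}.
\end{equation}
\end{definition}

\begin{proposition}\label{p:regular}
Let $m_0$ be transient and let $\ell\in\mathbb N$. There exist $L\in\mathbb N$ and $\varepsilon>0$ with the following property. Suppose that a trigonometric polynomial $m$ satisfies $\Sigma|m|^2=1$ and $\|m-m_0\|_{C^L}<\varepsilon$, and has the same $L$-jet as $m_0$ at each point of $\Omega$. Then $m$ is the filter of a scaling function of class $C^\ell$, which is cardinal if $\Sigma m=1$. The integer $L$ can be taken arbitrarily large.
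\end{proposition}

\begin{proof}
Near $0$ we have $\rho(n\xi)=n\rho(\xi)$. By compactness there is therefore $\theta\in(0,1)$ with $\rho(\xi)\leq\theta\rho(n\xi)$ on $\supp m_0$. Choose $L$ so that $a:=L\log(1/\theta)/\log n>\ell+d$. We claim that, for small $\varepsilon$,
\begin{equation}\label{e:lyap}
|m(\xi)|\,\rho(\xi)^L\leq\theta^L\rho(n\xi)^L\qquad(\xi\in\T^d).
\end{equation}
On $\supp m_0$ this follows from $|m|\leq1$. Elsewhere, Taylor's theorem gives
\[
|m(\xi)|=|m(\xi)-m_0(\xi)|\leq C\varepsilon\operatorname{dist}(\xi,\Omega)^L\leq C'\varepsilon\rho(n\xi)^L,
\]
with constants independent of $m$. Since $\rho$ is bounded, the claim follows.

Put $F_J(\xi):=\mathbf 1_V(n^{-J}\xi)\prod_{j=1}^Jm(n^{-j}\xi)$. For $\xi\in n^JV\setminus V$, let $i\leq J$ be the least positive integer with $n^{-i}\xi\in V$. Then $n^{-i}\xi\in V\setminus n^{-1}V$, where $\rho$ is bounded below. Applying \eqref{e:lyap} $i$ times yields $|F_J(\xi)|\leq C\theta^{Li}$. Hence $|F_J(\xi)|\leq C(1+|\xi|)^{-a}$ on $\R^d$, uniformly in $J$.

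The $F_J$ converge pointwise to the Fourier transform of the compactly supported refinable distribution $\phi$ with filter $m$. The bound shows that $\phi\in C^\ell$. By induction on $J$, we have $\sum_k|F_J(\xi+k)|^2=1$ almost everywhere, and also $\sum_kF_J(\xi+k)=1$ if $\Sigma m=1$. Dominated convergence transfers these identities to $\hat\phi$. They express orthonormality and cardinality, respectively.
\end{proof}

\section{From Smooth Solutions to Finite Filters}\label{s:main}

We work with one of two sets $Y$, and associate a unit mask $h(v)$ with every unit mask $v$ on $Y$:
\begin{align*}
\text{\emph{ordinary case:}}&\quad Y=\Z^d, && h(v):=v;\\
\text{\emph{cardinal case:}}&\quad Y=\Z^d\setminus\Lambda,\ c=0, && h(v):=N^{-1/2}\big(\delta_0+\sqrt{N-1}\,v\big).
\end{align*}
In the second case, the $h(v)$ are exactly the unit masks whose filters satisfy $\Sigma m=1$.

\begin{definition}
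An \emph{admissible path} is a family $(v_t)_{0\leq t\leq1}$ of smooth unit masks on $Y$, smooth in $(t,\eta)$, such that $v_0$ is supported on points in distinct classes and the filter of $h(v_1)$ is transient.
\end{definition}

\subsection{Approximation with Exact Constraints}

Let $\U(Y)$ be the group of real orthogonal finite-range operators on $\ell^2(Y)$ that commute with $G$. We extend them by the identity outside $Y$. Let $\g$ be the set of derivatives $U'(0)$ of smooth curves in $\U(Y)$ that have uniformly bounded range and satisfy $U(0)=I$.

Products and reparametrizations of curves show that $\g$ is a real vector space. It is invariant under conjugation by $\U(Y)$. For $X\in\g$, the curve $U(t)XU(t)^{-1}$ stays in a finite-dimensional subspace of $\g$, and differentiating it shows that $\g$ is a Lie algebra. We write $\bar\g$ for its closure in $C^\infty$. A path $(v_t)$ is \emph{driven by $\g$} if $\dot v_t=X_tv_t$ for a continuous family $X_t\in\bar\g$.

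\begin{theorem}\label{t:approx}
If some admissible path is driven by $\g$, then $\Gamma$ is attained by real-valued scaling functions, which are cardinal in the cardinal case. Each has $N-1$ real-valued compactly supported orthonormal wavelets of the same smoothness.
\end{theorem}

\begin{proof}
Solve $\dot W_t=X_tW_t$ with $W_0=I$. Then $W_1v_0=v_1$, and so $W_1h(v_0)=h(v_1)$. Fix $L$. We claim that $W_1$ is a $C^L$ limit of elements of $\U(Y)$ having the same $L$-jet as $W_1$ at $\eta=0$.

Let $\mathcal B$ be the group of invertible $C^L$ matrix functions on $\T^d$, and let $j$ send a matrix function to its $L$-jet at $0$. The Lie algebra $j(\g)$ is finite-dimensional, so it equals $j(\bar\g)$. Let $H$ be the corresponding connected subgroup of the group of invertible jets, with its own Lie group topology. Let $\mathcal C$ be the closure in $\mathcal B\times H$ of the group
\[
\{(U,jU):U\in\U(Y),\ jU\in H\}.
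\]
If $U(t)$ is a curve as in the definition of $\g$, then $U'(t)U(t)^{-1}\in\g$ for all $t$. Thus $jU(t)$ is a smooth curve in $H$. Taking the limit of $U(1/k)^k$ in both factors shows that $(\exp X,j\exp X)\in\mathcal C$ for $X\in\g$. By continuity this holds for $X\in\bar\g$. The ordered products of the operators $\exp(X_{i/k}/k)$, $1\leq i\leq k$, converge in both factors, and so $(W_1,jW_1)\in\mathcal C$.

Choose $U_k\in\U(Y)$ with $(U_k,jU_k)\to(W_1,jW_1)$. Choose also curves $U^{(1)},\dots,U^{(p)}$ whose derivatives at $0$ are mapped by $j$ to a basis of $j(\g)$. By the inverse function theorem,
\[
(t_1,\dots,t_p)\mapsto j\big(U^{(1)}(t_1)\cdots U^{(p)}(t_p)\big)
\]
is a chart of $H$ at the identity. For large $k$ there are therefore $U_k'\in\U(Y)$ with $jU_k'=jW_1(jU_k)^{-1}$ and $U_k'\to I$ in $C^L$. The operators $U_k'U_k$ prove the claim.

For such an approximation $U$, the sequence $Uh(v_0)=h(Uv_0)$ is a finitely supported unit mask. Its filter is $C^L$-close to that of $h(v_1)$ and has the same $L$-jets on $\Omega$. Proposition~\ref{p:regular} supplies the scaling function $\phi$. The product formula for $\hat\phi$ shows that $\phi$ is real-valued and $\Gamma$-symmetric about $c/(n-1)$.

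Finally, enlarge the support of $h_0:=h(v_0)$ to a complete set $D$ of representatives of the classes, and extend $h_0$ to an orthonormal basis $h_0,\dots,h_{N-1}$ of $\R^D$. The $\Lambda$-translates of the $Uh_i$ form an orthonormal basis of $\ell^2(\Z^d)$. By the standard multiresolution construction \cite[Chapter~5]{woj}, the functions
\begin{equation}\label{e:wavelets}
\psi_i:=\sqrt N\sum_k(Uh_i)(k)\,\phi(n\cdot-k),\qquad1\leq i\leq N-1,
\end{equation}
generate an orthonormal wavelet basis of $L^2(\R^d)$.
\end{proof}

\subsection{Producing Enough Motions}

The next result reduces the hypothesis on $\g$ to motions between two parts of the lattice. We write $M\wedge M'\subseteq\g$ if $f\wedge g\in\g$ for all $f\in M$ and $g\in M'$.

\begin{proposition}\label{p:split}
Let $Y$ be the disjoint union of $G$-invariant sets $Y_1$ and $Y_2$ with
\begin{equation}\label{e:split}
M(Y_1)\wedge M(Y_2)\subseteq\g.
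\end{equation}
Let $u\in M(Y_1)$ be a unit mask, let $y\in M(Y_2)$ and put $q:=\br yy$. If an admissible path is independent of $t$ on a neighbourhood of the zero set of $q$, then it is driven by $\g$. In particular, every admissible path is driven by $\g$ if $M(Y_2)$ also contains a unit mask.
\end{proposition}

\begin{proof}
We first show that
\begin{equation}\label{e:traceless}
q\,\big(a\wedge b-\tr(a\wedge b)\,uu^*\big)\in\g\qquad\text{for all }a,b\in M(Y).
\end{equation}
Write $\tau:=\tr(a\wedge b)$, a purely imaginary element of $R$. If $a$ and $b$ lie on different parts, then $\tau=0$ and \eqref{e:split} applies. If $a,b\in M(Y_1)$, then
\[
[a\wedge y,\ y\wedge b]=q\,a\wedge b-\tau yy^*\in\g.
\]
The same identity for the pair $(\tau u/2,u)$ gives $q\tau uu^*-\tau yy^*\in\g$. Subtracting yields \eqref{e:traceless}. If $a,b\in M(Y_2)$, then the operator in \eqref{e:traceless} equals $[(qa)\wedge u,\ u\wedge b]$. The general case follows by bilinearity. By truncation, \eqref{e:traceless} holds for smooth masks with $\bar\g$ in place of $\g$.

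Now write $v=v_t$ and $\alpha:=\br v{\dot v}$, which is purely imaginary. Put $u':=u-\br vu v$ and $y':=y-\br vy v$. Where $q\neq0$, the vectors $u$ and $y$ are independent, so $u'$ and $y'$ do not both vanish. Define
\[
X_t:=\dot v\wedge v-\alpha vv^*-\alpha\,\frac{u'u'^*+y'y'^*}{\br{u'}{u'}+\br{y'}{y'}},
\]
with $X_t=0$ near the zeros of $q$. Then $X_tv=\dot v$ and $\tr X_t=2\alpha-\alpha-\alpha=0$. For purely imaginary $\beta$ we have $\beta ff^*=\frac12(\beta f)\wedge f$. Since $\dot v$ and $\alpha$ vanish near the zeros of $q$, it follows that $X_t/q$ is a finite sum of wedges of smooth masks with total trace zero. Hence $X_t\in\bar\g$.
\end{proof}

To verify \eqref{e:split}, call two points $x,y\in Y$ \emph{linked} if they lie in different $G$-orbits and $G_x\cup G_y$ generates a finite group. For points in different orbits this holds if one stabilizer contains the other. In the plane it also holds if the stabilizers are generated by reflections with nonparallel axes.

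\begin{lemma}\label{l:linked}
The following statements hold.
\begin{enumerate}[(a)]
\item If $x$ and $y$ are linked, then $E_{xy}-E_{yx}\in\g$. Hence $M(Z)\wedge M(Z')\subseteq\g$ if $Z,Z'\subseteq Y$ are $G$-invariant and every point of $Z$ is linked to every point of $Z'$.
\item Let $Y_1\subseteq Y$ be $G$-invariant, and let $x,y\in Y\setminus Y_1$ satisfy $G_x\subsetneq G_y$. If $M(Y_1)\wedge M(Gx)\subseteq\g$, then $M(Y_1)\wedge M(Gy)\subseteq\g$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a): Let $F$ be the finite group generated by $G_x$ and $G_y$. In the graph with edges $\{gx,gy\}$, $g\in G$, no edge leaves $Fx\cup Fy$. The components of this graph thus have bounded diameter. Therefore $\exp t(E_{xy}-E_{yx})$ is a curve in $\U(Y)$ of bounded range. The second assertion follows by expanding $fg^*$ in the operators $E_{xy}$.

(b): The points are linked, so $X:=E_{yx}-E_{xy}\in\g$. Since $X\delta_{gx}=\delta_{gy}$, the operator $X$ maps $M(Gx)$ onto $M(Gy)$. For $a\in M(Y_1)$ and $b\in M(Gx)$, we have $a\wedge Xb=[X,a\wedge b]\in\g$.
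\end{proof}

For small dilations there are too few linked pairs. The next lemma makes use of isolated involutions in $\U(Y)$, which need not lie on any curve through the identity.

\begin{lemma}\label{l:mirror}
Let $d=2$, and let $O\subseteq Y$ be a $G$-orbit. Suppose that the stabilizer of each point of $O$ is generated by one reflection, and that the axes of these reflections take exactly three directions, at angles $\pi/3$. If $u\in M(O)$ is a unit mask, $f\in M(Y\setminus O)$ and $u\wedge f\in\g$, then $M(O)\wedge Rf\subseteq\g$.
\end{lemma}

\begin{proof}
Let $\mathcal A$ be the linear span of $\U(O)$, which is an algebra of operators on $\ell^2(O)$. We show that $E_{yx}\in\mathcal A$ for all $x,y\in O$.

Suppose first that the axes through $x$ and $y$ are not parallel. The two reflections generate a dihedral group $F$ of order six, whose third reflection $g$ exchanges these axes. Put $y':=gy$, so that $G_{y'}=G_x$. Then $E_{y'x}$ is a permutation of $O$ and belongs to $\U(O)$. The operator $E_{yy'}$ is symmetric, and each component of its graph lies in a $G$-image of the finite set $Fy$. It thus has finitely many eigenvalues. Each spectral projection $P$ is a polynomial in $E_{yy'}$, so $I-2P\in\U(O)$. Hence $E_{yx}=E_{yy'}E_{y'x}\in\mathcal A$.

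If the axes are parallel or equal, choose $z\in O$ whose reflection $\sigma$ has an axis in another direction. Then $E_{yz}E_{zx}$ is a combination of $E_{yx}$ and $E_{y,\sigma x}$ with positive coefficients. The axis through $\sigma x$ has the third direction. The first case now gives $E_{yx}\in\mathcal A$.

For $U\in\U(O)$, we have $(Uu)\wedge f=U(u\wedge f)U^{-1}\in\g$. Thus $(Tu)\wedge f\in\g$ for all $T\in\mathcal A$. Taking $T=\bar\alpha\,au^*$, with $a\in M(O)$ and $\alpha\in R$, gives $a\wedge\alpha f\in\g$.
\end{proof}

\subsection{Smooth Solutions}

In this subsection the gauge is $\rho(\xi):=\operatorname{dist}(\xi,\Z^d)$. Since $\rho(n\xi)=n\rho(\xi)$ on $n^{-1}V$, for small $\varepsilon>0$ the inequality in \eqref{e:transient} holds at all nonzero points of
\[
V_\varepsilon:=(1+\varepsilon)n^{-1}V.
\]
To \emph{normalize} a nowhere vanishing mask $f$ is to divide it by $\br ff^{1/2}$.

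\begin{lemma}\label{l:ordinary}
In the ordinary case an admissible path exists if $c=0$. One also exists if $n=2$, $c=(\frac12,\dots,\frac12)$ and $\Gamma$ consists of signed permutations.
\end{lemma}

\begin{proof}
Choose a smooth, even, invariant function $\chi\geq0$ on $\T^d$ that is positive on $n^{-1}V$ and supported in $V_\varepsilon$. For $\xi\in V$, set
\[
m_0(\xi):=e^{-2\pi ic\cdot\xi}\,\chi(\xi)\,\big(\Sigma\chi^2\big)(\xi)^{-1/2},
\]
and extend periodically. This function is transient and is the filter of a smooth unit mask $v_1$. Let $v_0:=\delta_0$ if $c=0$. In the second case let $v_0$ be the normalized indicator of $\{0,1\}^d$, whose filter is $e^{-2\pi ic\cdot\xi}\prod_i\cos\pi\xi_i$. In both cases $\br{v_0}{v_1}>0$, so the segment from $v_0$ to $v_1$ can be normalized.
\end{proof}

\begin{lemma}\label{l:cardinal}
Let $-I\in\Gamma$. In the cardinal case an admissible path exists under either of the following assumptions.
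\begin{enumerate}[(a)]
\item $d=2$, $n\geq3$, and $\Gamma$ is p4m or p6m.
\item $n\geq4$, $N>2^d(|\Gamma|+1)$, and some lattice point has trivial stabilizer in $G$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider the open invariant set $Z:=\{\xi\in\T^d:\rho(\xi)<\rho(n\xi)\}\setminus n^{-1}V$. We claim that every $\eta\in\partial V$ equals $n\xi$ in $\T^d$ for some $\xi\in Z$.

Take a shortest nonzero $k\in\Z^d$ whose Euclidean inner product with $\eta$ is nonnegative. Since $|k|\leq2|\eta|$, we have $|\eta|<|\eta+k|\leq3|\eta|$, with equality only if $\eta=k/2$. In case (a) we avoid equality by using a shortest vector not parallel to $k$. So in both cases $\xi:=(\eta+k)/n$ satisfies $\rho(\xi)<|\eta|=\rho(n\xi)$. If $\xi+l\in n^{-1}V$ with $l\in\Z^d$, then $nl\in4V$ because $k\in2V$. As $n\geq3$, this forces $l=0$, contradicting $|\eta+k|>|\eta|$. The claim follows.

By compactness there is a smooth invariant $\chi\geq0$, compactly supported in $Z$, such that $(\Sigma\chi)(\xi)>0$ whenever $n\xi\in\partial V$. Choose a smooth invariant $\mu\geq0$ supported in $V_\varepsilon$ with $\Sigma\mu=1$. Let $B$ be the open set of $\xi$ such that $n\xi$ lies in the interior of $(1-\varepsilon)V$ modulo $\Z^d$. For small $\varepsilon$, the supports of $\mu$ and $\chi$ are disjoint, and $B$ and $\{\Sigma\chi>0\}$ cover $\T^d$.

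On each fibre in $B$, the function $\mu$ has exactly one nonzero value. On any fibre it has at most $2^d$, because two distinct points of $(1+\varepsilon)V$ cannot differ by an element of $2\Z^d$.

Where $\Sigma\chi>0$, put $\tilde\chi:=\chi/\Sigma\chi$ and let $\beta\geq0$ solve
\[
(1+\beta)^2\,\Sigma\mu^2+\beta^2\,\Sigma\tilde\chi^2=1.
\]
The left side is at most $1$ at $\beta=0$ and has positive derivative for $\beta\geq0$. Thus $\beta$ is unique and smooth. It vanishes on $B$, so we may extend $\beta$ and $\beta\tilde\chi$ by zero. The functions
\[
\mu_s:=(1+s\beta)\mu-s\beta\tilde\chi,\qquad0\leq s\leq1,
\]
are smooth, real, even and invariant, with $\Sigma\mu_s=1$. Moreover, $\mu_1$ is transient and $\Sigma\mu_1^2=1$.

Let $w_s$ be the smooth mask with filter $\mu_s-1/N$. It is supported on $Y$. It vanishes for no $\eta$, since $2^d<N$ and so $\mu_s$ has a nonpositive value on every fibre. If $v_1$ is the normalization of $w_1$, then $h(v_1)$ has filter $\mu_1$. It remains to find a unit mask $v_0$ of the form \eqref{e:ring} on $Y$ such that $w_0$ is nowhere a negative multiple of $v_0$. We can then follow the segment from $v_0$ to $w_0$, continue along $(w_s)$, normalize, and reparametrize smoothly.

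(a): Let $v_0$ be the normalization of $[e]$, where $e$ is a shortest vector of the spatial lattice. The points of $\Gamma e$ lie in distinct nonzero classes because $n\geq3$. For $x\in\Gamma e$ and $\eta\in V$, we have $|x\cdot\eta|\leq\frac12$ for the square lattice and $|x\cdot\eta|\leq\frac23$ for the hexagonal one. Hence $|x\cdot\xi|<\frac14$ on $V_\varepsilon$ for small $\varepsilon$, and $m_{v_0}>0$ there. Since $\Sigma m_{v_0}=0$, we get $\br{v_0}{w_0}(n\xi)=\Sigma(m_{v_0}\mu)(\xi)>0$.

(b): Let $v_0$ be the normalization of $[x]$, where $G_x$ is trivial. Suppose that $w_0$ is a multiple of $v_0$ at some $\eta$. On the fibre over $\eta$, the function $\mu$ then has at most $|\Gamma|+1$ nonzero discrete Fourier coefficients and at most $2^d$ nonzero values. By the uncertainty principle on $\Omega$, the product of these two numbers is at least $N$. This contradicts the assumption.
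\end{proof}

\section{Application: Wavelets with Prescribed Symmetry}\label{s:app}

\subsection{Obstructions}

For real-valued functions, the first two parts of the next proposition follow from the results of Han \cite{han}. We include short proofs.

\begin{proposition}\label{p:obstruct}
Let $n=2$, and let $\phi$ be a $\Gamma$-symmetric scaling function, possibly complex-valued.
\begin{enumerate}[(a)]
\item If $d=2$, then $\Gamma$ has no element of order six.
\item If $\phi$ is real-valued and $\Gamma$ contains every matrix $\diag(\pm1,\dots,\pm1)$, then $\phi$ is not continuous.
\item If $d=2$ and $\phi$ is cardinal and of class $C^1$, then $\Gamma$ is p1 or cm.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $c$ be the centre of symmetry. Since $m(\xi)=\hat\phi(2\xi)/\hat\phi(\xi)$ near $0$, the analytic function $e^{2\pi ic\cdot\xi}m(\xi)$ is invariant. So the maps $k\mapsto c+\gamma(k-c)$ preserve $h$ and its support, and hence preserve $\Z^d$. We begin with an observation.

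\smallskip
$(*)$ \emph{None of these maps is a point reflection in a lattice point, or a reflection $k_i\mapsto2c_i-k_i$ of a single coordinate with $c_i\in\Z$.}
\smallskip

To see this, shift $h$ so that the map is linear. For a point reflection, let $k\neq0$ be an extreme point of the convex hull of $\supp h$. The inner product of $h$ with its shift by $2k$ is $|h(k)|^2\neq0$, contrary to orthogonality. For a coordinate reflection, suppose that the largest value $J$ of $k_i$ on $\supp h$ is positive. The inner product of $h$ with its shift by $2Je_i$ is $\sum_{k_i=J}|h(k)|^2\neq0$, again a contradiction. So in both cases $m$ is independent of some variable. This is impossible, because $m(0)=1$ and $m=0$ on $\Omega\setminus\{0\}$.

(a): If $\gamma$ has order six, then $\det(I-\gamma)=1$, so $c\in\Z^2$. Then $\gamma^3=-I$ contradicts $(*)$.

(b): By $(*)$, each $2c_i$ is odd. Thus $m$ vanishes whenever some $\xi_i=\frac12$. It follows that $p(\xi_1):=m(\xi_1,0,\dots,0)$ satisfies $|p(\xi_1)|^2+|p(\xi_1+\frac12)|^2=1$. Its coefficients are real, and the symmetry exchanges its even and odd parts. These parts therefore have the same modulus, which is constant, so they are monomials. Hence $p(\xi_1)=e^{-2\pi ic_1\xi_1}\cos\pi j\xi_1$ with $j$ odd. By the product formula, the integral of $\phi$ over $x_2,\dots,x_d$ is a nonzero multiple of the indicator of an interval. So $\phi$ is not continuous.

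(c): The symmetries preserve $\Z^2$ and $\phi|_{\Z^2}=\delta_0$, so they fix $0$ and we may take $c=0$. By $(*)$, $\Gamma$ contains neither $-I$ nor a conjugate of $\diag(-1,1)$.

Suppose that $\gamma\in\Gamma$ has order three. It has two nonzero fixed points in $\T^2$, which doubling exchanges, and it permutes $\Omega\setminus\{0\}$ cyclically. At either fixed point $\zeta$, let $z:=m(\zeta)$ and let $a$ be the common value of $m$ on the rest of the fibre. Then $z+3a=1$ and $|z|^2+3|a|^2=1$. This gives $|z-\frac14|=\frac34$, so $|z|\geq\frac12$. By orthonormality, $\zeta$ has a lift $\xi\in\R^2$ with $\hat\phi(\xi)\neq0$. Hence $|\hat\phi(2^j\xi)|\geq2^{-j}|\hat\phi(\xi)|$ for all $j\geq0$, which contradicts the Riemann--Lebesgue lemma for $\nabla\phi$.

Thus $\Gamma$ contains no nontrivial rotation. It is therefore trivial or generated by one reflection, which must be of type cm.
\end{proof}

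\subsection{Arbitrary Dimension}

\begin{theorem}\label{t:general}
Let $d\geq2$, and let $\Gamma\subseteq\GL_d(\Z)$ be finite. Then the following statements hold.
\begin{enumerate}[(a)]
\item If $n\geq4|\Gamma|$, then $\Gamma$ is attained by real-valued cardinal scaling functions.
\item If some element of $(\Z/n\Z)^d$ has trivial stabilizer in $\Gamma$, then $\Gamma$ is attained by real-valued scaling functions.
\item If $n=2$ and $\Gamma$ consists of diagonal matrices, then $\Gamma$ is attained by real-valued scaling functions if and only if $|\Gamma|<2^d$.
\end{enumerate}
All these scaling functions can be chosen to have real-valued compactly supported orthonormal wavelets of the same smoothness.
\end{theorem}

\begin{proof}
Suppose that $x\in Y$ has trivial stabilizer, and put $Y_1:=Gx$ and $Y_2:=Y\setminus Y_1$. Lemma~\ref{l:linked}(a) gives \eqref{e:split}, and \eqref{e:ring} gives a unit mask in $M(Y_1)$. By Proposition~\ref{p:split} and Theorem~\ref{t:approx}, it suffices to find such a point $x$, a unit mask in $M(Y_2)$, and an admissible path.

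(a): Adjoin $-I$ to $\Gamma$. The resulting group has order $g\geq2$ with $n\geq2g$. By Minkowski's lemma, a matrix $\gamma\neq I$ of finite order is not congruent to $I$ modulo any integer greater than $2$. The Smith normal form of $\gamma-I$ then shows that $\gamma$ fixes at most $2n^{d-1}$ classes. So the number of classes with trivial stabilizer is at least
\[
n^d-2(g-1)n^{d-1}\geq2n^{d-1}\geq4g.
\]
There are thus at least two free orbits in $Y=\Z^d\setminus\Lambda$. One provides $x$, and another provides the unit mask. Since $N\geq2^dg^2>2^d(g+1)$, Lemma~\ref{l:cardinal}(b) provides the path.

(b): Use the ordinary case with $c=0$. The point $x$ can be chosen outside $\Lambda$. Then $\delta_0\in M(Y_2)$, and Lemma~\ref{l:ordinary} applies.

(c): Necessity is Proposition~\ref{p:obstruct}(b). For sufficiency use the ordinary case with $c=(\frac12,\dots,\frac12)$. Then $G$ acts freely on $\Z^d$ with $2^d/|\Gamma|\geq2$ orbits, and Lemma~\ref{l:ordinary} applies.
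\end{proof}

\subsection{The Classification in the Plane}

\begin{theorem}\label{t:plane}
Let $\Gamma\subseteq\GL_2(\Z)$ be finite. If $n=2$, then $\Gamma$ is attained
\begin{enumerate}[(a)]
\item by real-valued scaling functions if and only if it is not pmm, p4m, p6 or p6m;
\item by complex-valued scaling functions if and only if it is not p6 or p6m;
\item by cardinal scaling functions if and only if it is p1 or cm, in which case they can be chosen real-valued.
\end{enumerate}
In each excluded case there is no solution of class $C^1$. If $n\geq3$, then
\begin{enumerate}[(a),start=4]
\item $\Gamma$ is attained by real-valued cardinal scaling functions.
\end{enumerate}
In every positive case, the scaling functions can be chosen to have compactly supported orthonormal wavelets of the same smoothness.
\end{theorem}

\begin{proof}
All negative assertions follow from Proposition~\ref{p:obstruct}. For the positive ones it suffices to treat the maximal groups. Except in (b), we exhibit an admissible path driven by $\g$ and apply Theorem~\ref{t:approx}.

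\medskip
(a): The groups to consider are pm, cmm and p4, for which we take $c=(\frac12,\frac12)$, and p3m1 and p31m, for which we take $c=0$. Lemma~\ref{l:ordinary} provides an admissible path in each case. The group pm is already covered by Theorem~\ref{t:general}(c).

\emph{The group cmm.} Let $Y_1$ and $Y_2$ consist of the points with $k_1+k_2$ even and odd, respectively. The stabilizer of a point of $Y_1$ is generated by a reflection with axis parallel to $(1,1)$. For $Y_2$ the axis is parallel to $(1,-1)$. So all pairs are linked and \eqref{e:split} holds. The points $(0,0)$ and $(1,0)$ give unit masks by \eqref{e:ring}, and Proposition~\ref{p:split} applies.

\emph{The groups p3m1 and p31m.} Let $Y_1:=\Lambda$ and $Y_2:=\Z^2\setminus\Lambda$, so that $M(Y_1)=R\delta_0$. The rotations permute the three nonzero classes cyclically. Hence $Y_2$ is one orbit, with stabilizers of order two. If $x$ is a primitive vector on a reflection axis of $\Gamma$, then $G_x$ is generated by that reflection. Thus $[x]$ is a multiple of a unit mask, and $\delta_0\wedge[x]=E_{0x}-E_{x0}\in\g$ by Lemma~\ref{l:linked}(a). Lemma~\ref{l:mirror} gives \eqref{e:split}, and Proposition~\ref{p:split} applies.

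\emph{The group p4.} Here $G$ acts simply transitively on $\Z^2$. The real finite-range operators commuting with $G$ therefore form a copy of the group algebra $\R[G]$, with $g^*=g^{-1}$. Every element of $G$ is a translation, a half-turn or a rotation of order four. So the skew operators are spanned by the elements $a-a^{-1}$, with $a$ of order four, and $s(\lambda):=t_\lambda-t_{-\lambda}$, where $t_\lambda$ is the translation by $\lambda\in\Lambda$.

The first kind belong to $\g$, because their exponentials are combinations of the powers of $a$. Let $a$ have linear part $J$ and put $b:=t_\lambda a$. Since $ab$ and $ba$ are involutions,
\[
[a-a^{-1},\ b-b^{-1}]=ba^{-1}-ab^{-1}+b^{-1}a-a^{-1}b=s(\lambda)+s(J\lambda).
\]
Replacing $\lambda$ by $J\lambda$ gives $s(J\lambda)-s(\lambda)\in\g$ as well. Thus $\g$ contains all skew elements of $\R[G]$, and $\bar\g$ contains all wedges of smooth masks. Every admissible path is then driven by $X_t:=\dot v\wedge v-\br v{\dot v}vv^*$.

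\medskip
(b): In view of (a), only p4m remains. For every odd number of vanishing moments there is a symmetric complex-valued scaling function on the line whose Fourier transform has the same modulus as that of the corresponding Daubechies function \cite{lawton93,lina}. The rate of decay of these transforms grows without bound \cite[Section~7.1]{daubechies}. Their tensor squares, with the tensor product wavelets, attain p4m.

\medskip
(c): Let $\Gamma$ be generated by the exchange of coordinates. Let $Y_1$ be the union of the classes of $(1,0)$ and $(0,1)$, and let $Y_2$ be the class of $(1,1)$. Then $Y_1$ is a free orbit and $v_0:=\delta_{(1,1)}$ is a unit mask on $Y_2$. So every admissible path is driven by $\g$, and we only have to construct one.

For $\eta$ in the interior of $V=[-\frac12,\frac12]^2$, consider the filter values $1$ at $\eta/2$ and $0$ on the rest of the fibre. They satisfy $\Sigma m=\Sigma|m|^2=1$, so they correspond under $h$ to a unit polyphase vector $w(\eta)$ on $Y$. This vector is smooth in $\eta$ and obeys the reality and symmetry conditions. All three of its components are nonzero, so it is never a multiple of $v_0$.

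Choose $\kappa\in R^\infty$ with values in $[0,1]$, equal to $0$ near $\partial V$ and to $1$ on $(1-\varepsilon)V$. Let $v_t$ be the normalization of $(1-t\kappa)v_0+t\kappa w$. The filter of $h(v_1)$ is supported in the union of $\frac12V$ and a neighbourhood of $S:=\{\xi:2\xi\in\partial V\}$, which shrinks to $S$ with $\varepsilon$.

Let $\rho$ be the sup-norm distance to $\Z^2$ plus a continuous function $b\geq0$ on $\T^2$. We take $b$ positive at $(\frac12,0)$ and $(0,\frac12)$, and supported within distance $\frac18$ of these points. Then $b=0$ on $\frac12V\cup S$, and $\rho(\xi)<\rho(2\xi)$ on $\frac12V\setminus\{0\}$. On $S$ we have $\rho(\xi)\leq\frac12\leq\rho(2\xi)$. The first inequality is an equality only if the coordinates of $\xi$ are $\pm\frac14$ and $\frac12$. In that case $b(2\xi)>0$, so the second inequality is strict. By compactness the filter is transient for small $\varepsilon$.

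\medskip
(d): Let $\Gamma$ be p4m or p6m, with $c=0$ and $Y=\Z^2\setminus\Lambda$. Lemma~\ref{l:cardinal}(a) provides an admissible path. Let $e,e'$ be shortest lattice vectors at angle $\pi/2$ or $\pi/3$, respectively.

Call a reflection axis of $G$ \emph{short} if it is parallel to a shortest lattice vector, and \emph{long} otherwise. The rotation centres of $G$ are the points of $\frac12\Lambda$ and, for p6m, the centres of the triangles of $\Lambda$. The former lie on short axes and the latter do not. Every other point has a stabilizer that is trivial or generated by one reflection.

\emph{Case 1: $\Gamma$ is p4m, or $n\geq4$.} Let $Y_1$ consist of the lattice points whose stabilizer is generated by one reflection in a long axis, and let $Y_2:=Y\setminus Y_1$. The points $e+e'\in Y_1$ and $e\in Y_2$ lie on axes through $0$ and are not rotation centres. They give unit masks by \eqref{e:ring}. It remains to show that $M(Y_1)\wedge M(Gy)\subseteq\g$ for every $y\in Y_2$.

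If $G_y$ is trivial or is generated by a reflection in a short axis, this is Lemma~\ref{l:linked}(a). If $y\in\frac12\Lambda$, move from $y$ by a shortest lattice vector along a short axis. Since $n\geq3$, the resulting point $x$ is not a rotation centre. Thus $x\in Y_2$ has already been treated and $G_x\subsetneq G_y$, so Lemma~\ref{l:linked}(b) applies.

Finally, a triangle centre $y$ is a lattice point only if $3$ divides $n$, so that $n\geq6$. Then $x:=2e+e'$ is interior to the fundamental triangle with vertices $0$, $ne/2$ and $n(e+e')/3$. Hence $G_x$ is trivial, and Lemma~\ref{l:linked}(b) applies again. This proves \eqref{e:split}, and Proposition~\ref{p:split} completes the case.

\emph{Case 2: $\Gamma$ is p6m and $n=3$.} Now $Y$ consists of two orbits. The orbit $Y_1:=Ge$ comprises six classes and satisfies the geometric assumption of Lemma~\ref{l:mirror}. The orbit $Y_2:=G(e+e')$ comprises the two classes of triangle centres. No point of $Y_1$ is linked to a point of $Y_2$, so we need a different source of motions.

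Put $a:=[e]$, $b:=[2e]$, $y:=[e+e']$ and $p(\eta):=\sum_{x\in\Gamma e}e^{2\pi ix\cdot\eta}$. Counting congruent pairs modulo $\Lambda$ gives
\[
\br aa=\br bb=6,\qquad\br ab=p,\qquad\br yy=6+2p,\qquad\br ay=\br by=0.
\]
For real $s$, the mask $a+sy-s^2b$ therefore has the constant bracket $6(1+s^2+s^4)$ with itself. Its normalization $f_s$ is a unit mask supported in a fixed finite set. Hence
\[
(I-2f_sf_s^*)(I-2f_0f_0^*)
\]
is a curve of bounded range in $\U(Y)$. Its derivative at $s=0$ is $\frac13\,y\wedge a$, so $a\wedge y\in\g$. Multiplication by $2$ permutes the classes. The same computation thus gives $b\wedge y'\in\g$, where $y':=[2(e+e')]$. By Lemma~\ref{l:mirror},
\[
M(Y_1)\wedge(Ry+Ry')\subseteq\g.
\]

We next show that $Ry+Ry'=M(Y_2)$. Write sequences as Laurent polynomials, and let $z_1,z_2,z_3$ be the monomials of the three points of $\Gamma(e+e')$ in the class of $e+e'$. They satisfy $z_1z_2z_3=1$, and the three points generate the lattice $\Lambda\cup Y_2$. A mask on $Y_2$ is determined by its restriction to this class, and the restriction is symmetric in the $z_i$. With $A:=\sum z_i$ and $B:=\sum z_i^{-1}$, the restrictions are therefore spanned by the products $A^iB^j$ with $i,j\geq0$ and $i-j\equiv1\pmod3$.

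The ring $R$ contains $AB$ and $A^3+B^3$. For $i\geq1$,
\[
A^{i+3}=(A^3+B^3)A^i-(AB)A^{i-1}B^2,
\]
and likewise with $A$ and $B$ exchanged. By induction on the degree, $A$ and $B^2$ generate all the restrictions over $R$. The restrictions of $y$ and $y'$ are $A$ and $\sum z_i^{-2}=B^2-2A$. This proves \eqref{e:split}.

The function $q:=\br yy=6+2p$ vanishes only at the vertices of the hexagon $V$. These are the points where $\rho=\operatorname{dist}(\cdot,\Z^2)$ is maximal, and multiplication by $3$ sends them to $0$. So if $3\xi$ is a vertex, then $\xi$ is not, and $\rho(\xi)<\rho(3\xi)$. This inequality persists for $3\xi$ in a small closed invariant neighbourhood $K$ of the vertices.

Choose $\kappa\in R^\infty$ with values in $[0,1]$, equal to $0$ near the vertices and to $1$ outside $K$. Replace the path of Lemma~\ref{l:cardinal}(a) by $\eta\mapsto v_{t\kappa(\eta)}(\eta)$. Its final filter changes only where $3\xi\in K$, so it is still transient. The new path is independent of $t$ near the zeros of $q$. By Proposition~\ref{p:split}, it is driven by $\g$.
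\end{proof}

\begin{remark}
For p3m1 and p31m with $n=2$, the wavelets share the symmetry of the scaling function. We have $v_0=\delta_0$, and in \eqref{e:wavelets} we may take $h_1,h_2,h_3$ to be the point masses on the orbit $\Gamma x$ used in the proof of (a). Since $U$ commutes with $\Gamma$, the group permutes $\psi_1,\psi_2,\psi_3$. This gives orthonormal bases of every finite smoothness with the threefold symmetry of the biorthogonal bases in \cite{cs}.
\end{remark}

\section{Conclusions}

For scalar integer dilations in the plane, we have determined which combinations of real-valuedness, cardinality and a finite symmetry group are compatible with orthonormality, compact support and arbitrary finite smoothness. Each combination either has solutions of every finite smoothness or has none of class $C^1$. Obstructions occur only for dilation two. In the positive cases the filters vanish to any prescribed order on $\Omega\setminus\{0\}$, so the planar analogues of the feasibility problems in \cite{ddht} are consistent once the support is large enough. In the negative cases, no increase in the support can yield a continuously differentiable solution.

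The argument does not estimate the support that is needed. It also leaves open the classification for small dilation factors in dimensions three and higher, and for nonscalar dilation matrices.

\end{document}
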